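# On Uniqueness, Multiplicity and Flatness of Minimizers on the Active Manifold of $L_1$ over $L_2$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** After identifying an active manifold, a proximal method for $L_1/L_2$ regularized least squares is left with a smooth problem in $s$ variables. For the $L_1$ norm this problem is a convex quadratic. We determine how far $L_1/L_2$ departs from that situation.

First, if the Gram matrix of the active columns has condition number at most $4/3$, then each sign pattern carries at most one local minimizer, and its Hessian is positive definite, for all observations and all balance parameters. Second, $4/3$ is sharp: under any larger bound, one sign pattern can carry $s-1$ strict local minimizers. It never carries more than $4s+2$, and a list containing all of them is computable in polynomial time. Finally, the worst-case Kurdyka–Łojasiewicz exponent of the model with $m$ measurements is $1-\Theta(1/m)$. The worst-case rate of ADMM$_p$ is accordingly $k^{-\Theta(1/m)}$, and it occurs at a unique global minimizer whose support has already been identified.

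**Index Terms.** Sparse recovery, active manifold, local minimizers, condition number, Kurdyka–Łojasiewicz exponent.

## I. Introduction

The ratio of the $L_1$ and $L_2$ norms is a scale-invariant measure of sparsity with a growing recovery theory [4]–[6]. We consider the model

$$
\min_{x\in\mathbb R^n}\ F(x):=\gamma\frac{\|x\|_1}{\|x\|_2}+\frac12\|Ax-b\|_2^2+\iota_{\mathcal X}(x),\tag{1}
$$

where $A\in\mathbb R^{m\times n}$, $\gamma>0$, and $\mathcal X$ is $\mathbb R^n$ or $\mathbb R^n_+$.

Problem (1) is strongly NP-hard [7]. The methods ADMM$_p$ and ADMM$_p^+$ [2], [3] compute stationary points, with a linear rate under additional conditions. Tao, Zhang and Xia [1] showed that $F$ is partly smooth and that, under boundedness and non-degeneracy assumptions, both methods identify the active manifold in finitely many steps. They proposed a two-phase scheme whose second phase runs a Newton method on that manifold.

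### A. Motivation

For the $L_1$ norm, identification settles the problem: if the active columns are independent, the signs determine the solution through one linear system. For (1), the restricted objective is nonconvex. The high-order convergence in [1, Theorem 5] assumes a positive definite Hessian, which is verified there when $\gamma$ is small. The results of [7] bound the size of local minimizers but do not count them.

The rate after identification is governed by the Kurdyka–Łojasiewicz (KL) exponent; see [9], [10] for recent connections between this exponent and active manifolds. Zeng, Yu and Pong [8] proved that it equals $1/2$ when the ratio is minimized subject to $Ax=b$. We know of no corresponding result for (1) with arbitrary data. The general bound for polynomials [11] tends to $1$ exponentially fast in the dimension.

We therefore ask: *Does the identified manifold determine the minimizer? If not, how many minimizers can it carry, and how flat can they be?*

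### B. This paper

The closest precedent is the theorem of Martínez [12] that a quadratic on a sphere has at most one local non-global minimizer, in every dimension. Our restricted objective is quadratic on each sphere about the origin, so a dimension-free bound might be expected. Such a bound holds exactly up to condition number $4/3$.

Several tools are borrowed. The uniqueness proof uses a Sturm-type count of sign changes, familiar from the four-vertex theorem. The examples use Newman's device [15] of splitting a polynomial into even and odd parts. The upper bounds and the algorithm use a two-parameter secular equation, in the spirit of [13], [14]. The KL bound estimates the degree of an algebraic curve, as in [11], after a reduction that leaves only one variable of high degree.

### C. Contribution

1. **A sharp threshold.** Condition number at most $4/3$ gives uniqueness and a positive definite Hessian for every $b$ and $\gamma$. Both conclusions fail under any larger bound (Theorems 1 and 2).

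2. **The number of minimizers.** On a sign pattern with $s\ge3$ nonzeros, the largest possible number of isolated global minimizers lies between $s-1$ and $2s$. For strict local minimizers it lies between $s-1$ and $4s+2$. A polynomial-time second phase misses none of them (Theorems 2–4).

3. **The KL exponent and the rate.** The worst-case exponent lies between $1-\frac1{2m-2}$ and $1-\frac1{Cm}$ for an absolute constant $C$, with corresponding upper and lower rates for ADMM$_p$ (Theorems 5 and 6).

### D. Organization

Section II sets up the restricted problem. Section III gives the threshold, Section IV counts and computes minimizers, and Section V treats convergence rates. Section VI concludes. The longer proofs are in the appendices.

## II. Preliminary

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_M^2=x^\top Mx$, $\mathbf e$ for the all-ones vector, and $\operatorname{cond}H=\lambda_{\max}(H)/\lambda_{\min}(H)$ for $H\succ0$. As in [1], the ratio in (1) equals $1$ at the origin, and $\partial$ is the limiting subdifferential.

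Let $\sigma\in\{0,\pm1\}^n\cap\mathcal X$ have support $\Lambda$ of size $s\ge1$. The set
$$\mathcal M_\sigma=\{x:\operatorname{sign}x=\sigma\}$$
is a connected component of the active manifold of [1]. Put $B=A_\Lambda\operatorname{diag}(\sigma_\Lambda)$, $H=B^\top B$, $c=B^\top b$ and $g=\gamma\mathbf e$. In the variable $u=|x_\Lambda|>0$, the restriction of $F$ to $\mathcal M_\sigma$ is, up to a constant,

$$
\varphi(u)=\frac{g^\top u}{\|u\|}+\frac12u^\top Hu-c^\top u.\tag{2}
$$

This function is analytic on $\mathbb R^s\setminus\{0\}$, and

$$
\nabla\varphi(u)=(H-\mu I)u-c+\frac gr,\qquad r=\|u\|,\quad \mu=\frac{g^\top u}{r^3}.\tag{3}
$$

We call $\mu$ the *multiplier* of $u$. It is positive on $\mathcal M_\sigma$. Every critical point satisfies $c^\top u=u^\top Hu$.

**Definition 1.** $F$ has *KL exponent* $\theta$ at $\bar x\ne0$ if, for some $c_0>0$,
$$\operatorname{dist}(0,\partial F(x))\ge c_0(F(x)-F(\bar x))^\theta$$
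for all $x\in\mathcal X$ near $\bar x$ with $F(x)>F(\bar x)$.

**Definition 2.** Let $f$ be analytic near $\bar x$. We call $\bar x$ a *minimizer of order* $2k$ if:

- $f(x)-f(\bar x)\ge c_0\|x-\bar x\|^{2k}$ near $\bar x$ for some $c_0>0$;
- $\dim\ker\nabla^2f(\bar x)\le1$;
- $\nabla f(\Gamma(t))=O(|t|^{2k-1})$ along an analytic curve with $\Gamma(0)=\bar x$ and $\Gamma'(0)\neq0$.

Order $2$ means a positive definite Hessian. At a minimizer of order $2k$, evaluation along $\Gamma$ shows that every KL exponent is at least $1-\frac1{2k}$.

**Lemma 1.** *For $\mu$ outside the spectrum of $H$, let $R=(H-\mu I)^{-1}$, $p_0=c^\top Rc$, $p_1=g^\top Rc$, $p_2=g^\top Rg$, and*

$$
\Theta(\mu,r)=\mu r^2-p_0(\mu)+\frac{2p_1(\mu)}r-\frac{p_2(\mu)}{r^2}.\tag{4}
$$

*Then $u=R(c-g/r)$ maps the critical points of $\Theta$ with $r>0$ bijectively onto the critical points of $\varphi$ whose multiplier is not an eigenvalue of $H$. At these points $\Theta=2\varphi(u)$.*

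*Proof.* With this $u$ we have $\partial_\mu\Theta=r^2-\|u\|^2$, $\partial_r\Theta=2\mu r-2g^\top u/r^2$ and $\Theta=\mu r^2-(c-g/r)^\top u$. Compare with (2) and (3). ∎

## III. The threshold for uniqueness

**Theorem 1.** *Suppose $A_\Lambda^\top A_\Lambda\succ0$ has condition number at most $4/3$. For every $b$, every $\gamma>0$ and every $\sigma$ with support $\Lambda$, the restriction of $F$ to $\mathcal M_\sigma$ has at most one local minimizer. Its Hessian at that point is positive definite.*

*Proof.* See Appendix A. ∎

**Remark 1.** If $A$ has restricted isometry constant $\delta_s\le1/7$, every $s$-sparse local minimizer of (1) is therefore determined by its signs. At each nonzero one, the Hessian assumption of [1, Theorem 5] holds with no restriction on $\gamma$.

**Theorem 2.** *Let $m=n=s\ge3$, and let $k_1,\dots,k_J$ be positive integers with sum $s-1$. For either choice of $\mathcal X$, the following hold.*

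*(i) For every $\kappa>4/3$ there are $A,b,\gamma$ with $\operatorname{cond}(A^\top A)<\kappa$ such that $F$ has $J$ distinct local minimizers in the open positive orthant, of orders $2k_1,\dots,2k_J$.*

*(ii) There are $A,b,\gamma$ with $\operatorname{cond}(A^\top A)<10$ such that $F$ has exactly $J$ global minimizers. They lie in the open positive orthant and have orders $2k_1,\dots,2k_J$.*

*Proof.* See Appendix B. ∎

The extreme cases are one minimizer of order $2s-2$, and $s-1$ minimizers with positive definite Hessians. The latter persist as local minimizers on an open set of data.

**Remark 2.** The instances in (ii) also occur with $m\ll n$. Take $A'$ with $n'$ columns such that $\|x'\|_1>\sqrt s\|x'\|$ on $\ker A'\setminus\{0\}$; $O(s\log n')$ rows suffice [5]. Replace $(A,b)$ by $(\operatorname{diag}(A,KA'),(b,0))$ with $K$ large.

Suppose $(u,x')$ with $x'\ne0$ has value at most $\min F$. Since $F(0)>\min F$, the norm of $u$ is bounded below independently of $K$. Either $\|x'\|_1\ge\sqrt s\|x'\|$, or compactness gives $\|x'\|=O(\|A'x'\|)=O(1/K)$. In both cases the $L_1/L_2$ ratio of $(u,x')$ exceeds that of $u$, a contradiction. So the global minimizers are the original ones padded with zeros. They satisfy the non-degeneracy condition of [1], because the gradient of the data term vanishes off the support.

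## IV. Counting and computing the minimizers

### A. Upper bounds

**Theorem 3.** *For arbitrary $A,b,\gamma$ and $\sigma$, the restriction of $F$ to $\mathcal M_\sigma$ has at most $4s+2$ strict local minimizers. At most $2s$ of them have the same objective value.*

*Proof.* See Appendix C. ∎

### B. An exact second phase

> **Algorithm 1.** Input: $A,b,\gamma,\sigma$.
>
> 1. Form $H,c,g$. If $c=0$, return the empty list.
> 2. Solve $\nabla\Theta(\mu,r)=0$ for $\mu,r>0$, and record the points $u$ of Lemma 1.
> 3. If $\lambda_{\min}(H)>0$, add the candidates with multiplier $\lambda_{\min}(H)$ from Step 3 of Appendix C.
> 4. Return the recorded critical points with $u>0$, sorted by value.

**Theorem 4.** *For rational data, Algorithm 1 runs in polynomial time and returns a finite list of algebraic points containing every strict local minimizer on $\mathcal M_\sigma$. If $\mathcal M_\sigma$ contains an isolated global minimizer of (1), the first entry is a global minimizer.*

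*Proof.* Completeness follows from Lemma 1 and Appendix C. The semialgebraic function $\Theta$ has finitely many critical values. By Step 2 of Appendix C, each is attained at finitely many critical points with $\mu,r>0$.

Step 2 of the algorithm thus lists a finite set defined by two-variable polynomials of degree $O(s)$ and polynomial bit size. In fixed dimension, cylindrical algebraic decomposition does this, together with the sign tests and comparisons, in polynomial time [19]. Step 3 requires linear algebra over $\mathbb Q(\lambda_{\min}(H))$, a quartic equation and a square root. ∎

## V. The KL exponent and the rate of ADMM$_p$

**Theorem 5.** *There is an absolute constant $C\geq 3$ such that, for all $n,A,b,\gamma$, the function $F$ has KL exponent $1-\frac1{Cm}$ at every nonzero point of $\mathcal X$. For every $m\ge3$, some instance has no exponent below $1-\frac1{2m-2}$ at its unique global minimizer.*

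*Proof.* See Appendix D. ∎

With $\Phi(x)=\frac12\|Ax-b\|^2$, the iteration of [1] is

$$
\begin{aligned}
x^{k+1}&\in\arg\min_{x\in\mathcal X}\ \gamma\frac{\|x\|_1}{\|x\|}+\frac\beta2\|x-y^k+z^k/\beta\|^2,\\
y^{k+1}&=\arg\min_y\ \Phi(y)+\frac\beta2\|y-x^{k+1}-z^k/\beta\|^2,\\
z^{k+1}&=z^k+\beta(x^{k+1}-y^{k+1}).
\end{aligned}\tag{5}
$$

**Theorem 6.** *Let $\beta>2\|A\|^2$.*

*(i) If $x^k\to x^\infty\ne0$, then $\|x^k-x^\infty\|=O(k^{-1/(Cm)})$.*

*(ii) Take the instance of Theorem 2(ii) with $J=1$ and minimizer $\bar x$. There is a nonempty open set of points $y^0$ such that, with $z^0=\nabla\Phi(y^0)$, all $x^k$ with $k\geq1$ have the signs of $\bar x$, $x^k\to\bar x$, and*
$$\|x^k-\bar x\|\ge c_0k^{-1/(2m-4)}\quad\text{for some }c_0>0.$$

*Proof.* See Appendix E. ∎

The hypothesis of (i) holds under the assumptions of [1, Theorem 2]. No non-degeneracy condition is needed.

## VI. Conclusion

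The signs of a local minimizer of (1) determine it whenever the active Gram matrix has condition number at most $4/3$, and this constant cannot be increased. Beyond it, one active manifold can hold a number of minimizers proportional to its dimension, or a minimizer whose order is proportional to its dimension. The number of minimizers and the KL exponent are determined here up to constant factors. We have not found the optimal factors.

## Appendix A. Proof of Theorem 1

**Step 1: a claim on the circle.** Let $H\succ0$ be $2\times2$ with $\operatorname{cond}H\le4/3$, let $g,c\in\mathbb R^2$ with $c\ne0$, and put

$$
n_\theta=(\cos\theta,\sin\theta),\qquad E(\theta)=-\frac{(c^\top n_\theta)^2}{2n_\theta^\top Hn_\theta},\qquad G(\theta)=g^\top n_\theta+E(\theta).
$$

We claim that *$G$ has at most one local minimizer with $g^\top n_\theta>0$.*

After a rotation, $n_\theta^\top Hn_\theta$ is a positive multiple of $|1-\rho z|^2$, where $z=e^{2i\theta}$ and $\big(\frac{1+\rho}{1-\rho}\big)^2=\operatorname{cond}H$. Thus $0\le\rho\le7-4\sqrt3$. We have $z/(1-\rho z)=(z-\rho)/|1-\rho z|^2$, and the functions $|1-\rho z|^2$, $\operatorname{Re}z-\rho$, $\operatorname{Im}z$ span the quadratic forms in $n_\theta$. Hence

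$$
E=\text{const}+\operatorname{Re}\frac{\eta z}{1-\rho z}
$$

for some $\eta\in\mathbb C$, and $\eta\neq0$ because $E$ is not constant. Differentiating the power series and using $\sum_{k\ge1}k(4k^2-1)\xi^k=3\xi(1+6\xi+\xi^2)/(1-\xi)^4$, we get

$$
G'+G'''=E'+E'''=6\operatorname{Im}(\eta Z),\qquad Z=z\,\frac{1+6\xi+\xi^2}{(1-\xi)^4},\quad\xi=\rho z.
$$

With $a_\pm=3\pm2\sqrt2>\rho$,

$$
\frac12\frac{d}{d\theta}\arg Z=\operatorname{Re}\Big[1+\frac\xi{\xi+a_-}+\frac\xi{\xi+a_+}+\frac{4\xi}{1-\xi}\Big].
$$

For $\rho=0$ this equals $1$. For $\rho>0$, each fraction is increasing on $[-\rho,\rho]$ and maps $|\xi|=\rho$ to a circle symmetric about the real axis. Its real part is therefore smallest exactly at $\xi=-\rho$. There the bracket equals

$$
\frac{(1-\rho)(1-14\rho+\rho^2)}{(1+\rho)(1-6\rho+\rho^2)}\ge0.
$$

So $\arg Z$ is strictly increasing. It gains $2\pi$ when $\theta$ gains $\pi$, since $Z/z$ has no zero or pole in $|z|\le1$. Consequently, *$G'+G'''$ has exactly two zeros in every half-open interval of length $\pi$.*

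Suppose $\theta_1,\theta_2$ are distinct local minimizers with $g^\top n_{\theta_i}>0$. Since $G(\theta_i+\pi)<G(\theta_i)$, the global minimizer of $G$ is a third one. As $G$ is analytic and nonconstant, $f=G'$ changes sign at least six times on the circle.

The sign changes cut the circle into arcs. On each arc of length less than $\pi$, Wirtinger's inequality gives
$$\int f(f+f'')=\int (f^2-f'^2)<0,$$
so $f+f''$ somewhere takes the sign opposite to $f$. If all arcs are shorter than $\pi$, then $f+f''$ has at least six zeros on the circle. Otherwise at least five consecutive arcs lie in an interval of length at most $\pi$, and $f+f''$ has four zeros in its interior. Both are impossible, which proves the claim.

**Step 2: uniqueness.** On each ray, $\varphi$ is a strictly convex quadratic. Two distinct local minimizers $u_1,u_2>0$ are therefore linearly independent. Restrict $\varphi$ to their span. The restriction has the form (2), and compressing $H$ does not increase its condition number.

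Since $c^\top u_i=u_i^\top Hu_i>0$, we have $\min_{r>0}\varphi(rn_\theta)=G(\theta)$ near the direction of each $u_i$, with a continuous minimizing radius. Both directions are thus local minimizers of $G$ with $g^\top n_\theta>0$, contradicting Step 1.

**Step 3: the Hessian.** Suppose the Hessian at a local minimizer $u$ has a null vector $v$. Then $v$ is not parallel to $u$, because $u^\top\nabla^2\varphi(u)u=u^\top Hu>0$. In the plane spanned by $u$ and $v$, the direction $\theta_1$ of $u$ is a strict local minimizer of $G$. Also $G''(\theta_1)=0$, being the Schur complement of a singular Hessian.

Replacing $g$ by $g+\varepsilon n_{\theta_1}$ adds $\varepsilon\cos(\theta-\theta_1)$ to $G$. For small $\varepsilon>0$, this makes $\theta_1$ a strict local maximizer with a nearby local minimizer on each side, again contradicting Step 1. ∎

## Appendix B. Proof of Theorem 2

Let $d=s-2$. We ignore additive constants in $F$.

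**Step 1: the family of instances.** Fix $\tau\in(0,1]$ and $\omega>0$, and let $\gamma=\sqrt{(1+\tau^2)/s}$. The cosine of the angle between $\mathbf e$ and a positive vector takes every value in $(s^{-1/2},1]$, including $(1+\tau^2)^{-1/2}$. So there are orthonormal coordinates $x=(p,q,w)\in\mathbb R\times\mathbb R\times\mathbb R^d$ in which $g=\gamma\mathbf e=(1,\tau,0)$, and $x^\circ=(1,0,0)$ lies in the open positive orthant. Define

$$
\Phi(x)=\frac{\|x\|^2-1}2-g^\top x+\frac{(g^\top x-1)^2}{2(3+\delta)}+\frac\omega2(p-1)^2+\Pi(w),
$$

where the number $\delta$ and the quadratic polynomial $\Pi$ will be small.

For $\delta=0$ and $\Pi=0$, the Hessian of $\Phi$ has spectrum in $[1,\frac43+\frac{\tau^2}3+\omega]$. Hence, for small $\delta$ and $\Pi$, we have $\Phi=\frac12\|Ax-b\|^2+\text{const}$ with $A$ invertible. For (i), choose $\tau^2/3+\omega<\kappa-4/3$. For (ii), choose $\tau=1$ and $\omega=8$. The required condition numbers follow.

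Put $z=\|w\|^2$, $r=\sqrt{p^2+q^2+z}$ and $X=p+\tau q-1-(3+\delta)(1-1/r)$. Completing the square gives $g^\top x/r+\Phi(x)=\Psi+\Pi(w)$, where

$$
\Psi=\frac{X^2}{2(3+\delta)}+\frac\omega2(p-1)^2+\frac{(r-1)^2\,[(r-1)(r+3)-\delta]}{2r^2}.\tag{6}
$$

Thus $F\ge\Psi+\Pi$ for $x\ne0$, with equality near $x^\circ$.

Regard $\Psi$ as an analytic function of $(p,q,z,\delta)$ near $(1,0,0,0)$. Since $\partial_qX=\tau\neq0$ there, $(p-1,X)$ can replace $(p,q)$ as coordinates. The last term of (6) vanishes to third order. Hence $\Psi$ has a unique nearby minimizer in $(p,q)$, which is nondegenerate, is analytic in $(z,\delta)$, and satisfies $|p-1|+|X|=O(z^2+\delta^2)$. There $r-1=z/2+O(z^2+\delta^2)$, so the minimum value is

$$
\psi(z,\delta)=\frac{z^3}4-\frac{\delta z^2}8+O(z^4+\delta^4).\tag{7}
$$

Near $x^\circ$, minimizers of $F$ therefore correspond to minimizers of $\psi(\|w\|^2,\delta)+\Pi(w)$. Nondegenerate partial minimization preserves all three properties in Definition 2.

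**Step 2: a rational identity.** Choose distinct $t_1,\dots,t_J>0$. Define $t_0$ by $1/t_0=\sum_j2k_j/t_j$, and let

$$
N(t)=(t+t_0)\prod_{j=1}^J(t-t_j)^{2k_j}.
$$

Then $\deg N=2d+3$ and $N'(0)=0$. So $N(t)=t^3Q(t^2)-P(t^2)$, with $Q$ monic of degree $d$ and $\deg P\le d+1$. For $\xi>0$, the argument of $N(i\xi)$ is

$$
\vartheta(\xi)=\arctan\frac\xi{t_0}-\sum_j2k_j\arctan\frac\xi{t_j}.
$$

Because $t_0<t_j$ for all $j$,

$$
\vartheta'(\xi)=\sum_j\frac{2k_j}{t_j}\Big[\frac1{1+\xi^2/t_0^2}-\frac1{1+\xi^2/t_j^2}\Big]<0.
$$

Thus $\vartheta$ decreases from $0$ to $-(d+\frac12)\pi$ and crosses multiples of $\pi$ at $d$ points $\xi_1,\dots,\xi_d>0$. Since $(P/Q)(-\xi^2)=\xi^3\cot\vartheta(\xi)$, the function $P/Q$ has simple poles at the $d$ points $-\ell_i$, where $\ell_i=\xi_i^2$. Its residues are $-2\xi_i^4/\vartheta'(\xi_i)>0$.

Hence $Q(y)=\prod_i(y+\ell_i)$, and partial fractions give $a_i>0$ and $\zeta,\lambda\in\mathbb R$ with

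$$
\frac{t^3}3-\frac{\zeta t^2}2-\frac12\sum_{i=1}^d\frac{a_i^2}{\ell_i+t^2}-\lambda=\frac{N(t)}{3Q(t^2)}.\tag{8}
$$

**Step 3: prescribing the minimizers.** Let $(\zeta,\lambda,a,\ell)$ vary near the values in (8). Put $D=\operatorname{diag}(\ell)$ and, for small $\varepsilon>0$,

$$
\delta=6\varepsilon\zeta,\qquad\Pi(w)=\tfrac34\varepsilon^2w^\top(D+\zeta^2I)w-\tfrac32\varepsilon^{5/2}a^\top w.
$$

Substitute $w=\sqrt\varepsilon\,v$ and $t=\zeta-\|v\|^2$. Then

$$
V(v):=\frac{2}{3\varepsilon^3}\big[\psi(\|w\|^2,\delta)+\Pi(w)\big]-\frac{\zeta^3}6=h(t)+\frac12v^\top Dv-a^\top v,
$$

where, by (7),

$$
h(t)=\frac{2\psi(\varepsilon(\zeta-t),6\varepsilon\zeta)}{3\varepsilon^3}+\frac{\zeta^2(\zeta-t)}2-\frac{\zeta^3}6=-\frac{t^3}6+O(\varepsilon).
$$

For bounded $(t,\zeta)$, the function $h$ is jointly analytic in $(t,\zeta,\varepsilon)$, including at $\varepsilon=0$.

Set $\nu(t)=-2h'(t)=t^2+O(\varepsilon)$ and $\hat v(t)=(D+\nu(t)I)^{-1}a$. Completing the square yields

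$$
V(v)=U(t)+\frac12\|v-\hat v(t)\|^2_{D+\nu(t)I},\tag{9}
$$

where

$$
U(t)=h(t)-\frac{\nu(t)(\zeta-t)}2-\frac12\sum_i\frac{a_i^2}{\ell_i+\nu(t)},\qquad
U'(t)=\frac{\nu'(t)}2\big(\|\hat v(t)\|^2-\zeta+t\big).\tag{10}
$$

At $\varepsilon=0$, the function $U-\lambda$ is the left side of (8).

We require $U-\lambda$ to vanish to order $2k_j$ at each $t_j$. These are $2d+2$ equations in the $2d+2$ parameters $(\zeta,\lambda,a,\ell)$, and (8) solves them at $\varepsilon=0$. The parameter derivatives of $U-\lambda$ there are nonzero multiples of

$$
t^2,\quad1,\quad(\ell_i+t^2)^{-1},\quad(\ell_i+t^2)^{-2}.
$$

A nontrivial combination of these equals $P_1(t^2)/Q(t^2)^2$ with $P_1\ne0$ of degree at most $2d+1$. It cannot have $2d+2$ positive zeros, counted with multiplicity. So the Jacobian is invertible, and the implicit function theorem gives a solution for every small $\varepsilon$. By (8) and continuity,

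$$
U(t)-\lambda\ge c_0(t-t_j)^{2k_j}\tag{11}
$$

on a neighborhood of $t_j$ that does not depend on $\varepsilon$.

Let $v_j=\hat v(t_j)$. Since $\nu'(t_j)\ne0$, (10) gives $\|v_j\|^2=\zeta-t_j$. So the $v_j$ are distinct and $V(v_j)=\lambda$. We check Definition 2.

- By (9) and (11), $V(v)-\lambda\ge c_1\|v-v_j\|^{2k_j}$ near $v_j$.
- $\nabla^2V(v_j)$ is a rank-one modification of $D+\nu(t_j)I\succ0$, so its kernel has dimension at most one.
- The curve $\hat v$ is regular at $t_j$, and by (10),
$$\nabla V(\hat v(t))=\big[\nu(\zeta-\|\hat v(t)\|^2)-\nu(t)\big]\hat v(t)=O(|t-t_j|^{2k_j-1}).$$

This proves (i).

**Step 4: global optimality.** Let $\tau=1$ and $\omega=8$. First take $\delta=0$ and $\Pi=0$, so that $F(x^\circ)=0$.

- For $r\ge1$, (6) gives $F\ge0$, with equality only at $x^\circ$.
- For $\frac12\le r<1$, since $p\le r$, we have $F\ge(1-r)^2\big[4-\frac{(1-r)(r+3)}{2r^2}\big]>0$.
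- For $r<\frac12$, including $x=0$, the ratio term is at least $g^\top x$. Hence $F\ge-\frac12+4(1-r)^2>0$.

So $x^\circ$ is the unique global minimizer. The perturbed functions are lower semicontinuous and uniformly coercive, and the perturbations tend to zero locally uniformly. Their global minimizers therefore exist and tend to $x^\circ$ as $\varepsilon\to0$.

By (7), $\psi(z,\delta)+\Pi(w)\ge z^3/8-O(\varepsilon^3+\varepsilon^{5/2}\sqrt z)$ for small $z\ge0$. Comparison with $w=0$ shows that $z=O(\varepsilon)$ at a global minimizer, so $v$ stays bounded.

At $\varepsilon=0$, the minimizers of $V$ are exactly the $v_j$. For $t>0$ this follows from (8) and (9). For $t\le0$ we have $V\ge-\frac12a^\top D^{-1}a=U(0)>\lambda$. Hence, for small $\varepsilon$, every global minimizer has $v$ close to some $v_j$, and (9) and (11) force $v=v_j$. This proves (ii). ∎

## Appendix C. Proof of Theorem 3

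The case $s=1$ is immediate. If $c=0$, every critical point has $u^\top Hu=0$, so $\varphi$ is constant on its ray and no minimizer is strict. Assume $s\ge2$ and $c\neq0$.

**Step 1: all strict local minimizers.** Consider

$$
f(\theta,r)=g^\top\theta+\tfrac12r^2\theta^\top H\theta-rc^\top\theta,\qquad(\theta,r)\in\mathbb S^{s-1}\times\mathbb R.
$$

If $\varphi$ has $N$ strict local minimizers, then $f$ has at least $N$ local minimizers after any small perturbation of $(H,g,c)$. We may therefore assume that $H\succ0$, that $g^\top c\ne0$, and that $f$ is a Morse function. The last condition holds for almost all $(g,c)$ by Sard's theorem, because $(\theta,r)\mapsto(\theta,r\theta)$ is an embedding.

Now $f$ is proper and bounded below on a connected manifold. It thus has at least $N-1$ critical points of index one [20], and at least $2N-1$ critical points in total.

No critical point has $r=0$, since that would require $\theta\parallel g$ and $c^\top\theta=0$. With $u=r\theta$ and $w=ru$, each critical point gives a solution of

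$$
(H-\mu I)w=rc-g,\qquad w^\top w=r^4,\qquad g^\top w=\mu\,w^\top w.
$$

These solutions are distinct and isolated over $\mathbb C$. Indeed, the last two equations locally determine $r$ and $\mu$ as holomorphic functions of $u$. The first is then the critical point equation, whose Jacobian is invertible.

In the variable groups $(w,r)$ and $\mu$, the equations have bidegrees $(1,1)$, repeated $s$ times, then $(4,0)$ and $(2,1)$. The multihomogeneous Bézout theorem [18] bounds the number of isolated solutions by the coefficient of $X^{s+1}Y$ in $(X+Y)^s\,4X\,(2X+Y)$, which is $8s+4$. Hence $N\le4s+2$.

**Step 2: one level, multiplier outside the spectrum.** Return to the original data and fix a level $2\varphi=v$. Put $\tilde p=p_0+v$ and

$$
q(\mu,r)=r^2(\Theta-v)=\mu r^4-\tilde pr^2+2p_1r-p_2.
$$

By Lemma 1, the critical points in question give distinct singular points of the curve $q=0$ with $\mu>0$. The discriminant of $q$ in $r$ is $-16\mu\Delta(\mu)$, where

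$$
\Delta=\tilde p^3(\tilde pp_2-p_1^2)+\mu\,(8\tilde p^2p_2^2-36\tilde pp_1^2p_2+27p_1^4)+16\mu^2p_2^3.
$$

Multiplication by $\chi=\det(H-\mu I)$ turns each of $\tilde p$, $p_1$, $p_2$ and $\tilde pp_2-p_1^2$ into a polynomial; the last product is a bordered determinant. Also $\Delta=O(1/\mu)$ at infinity. So $\chi^4\Delta$ is a polynomial of degree at most $4s-1$.

We show that $\Delta\not\equiv0$. As $\mu\to+\infty$,
$$\mu\,q(\mu,X/\sqrt\mu)\to X^4-vX^2+\|g\|^2.$$
All roots $r$ therefore have exact order $\mu^{-1/2}$, so $q$ has no linear factor over $\mathbb C(\mu)$. A repeated factor would then force $q=\mu(r^2-\varrho)^2$ with $\varrho$ rational, and hence $\tilde p^2=-4\mu p_2$. Since $c\ne0$, the left side has a double pole, whereas the right side has at most simple poles. This is impossible.

Where the leading coefficient of $q$ is nonzero, the order of the discriminant at $\mu_0$ is the sum of the intersection multiplicities of $q$ and $\partial_rq$ over $\mu=\mu_0$. Each singular point contributes at least two. There are thus at most $2s-1$ critical points of this kind.

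**Step 3: multiplier in the spectrum.** Let $u$ be a strict local minimizer for which $K=H-\mu I$ is singular. For $\|u'\|=\|u\|$, (3) gives

$$
\varphi(u')-\varphi(u)=\tfrac12(u'-u)^\top K(u'-u).\tag{12}
$$

In particular $K\succeq0$ on $u^\perp$. As in [12], it follows that $K\succeq0$. Indeed, let $Ky=0$ with $y\neq0$, and suppose $y_1^\top Ky_1<0$, so that $y_1^\top u\ne0$. If $y^\top u\ne0$, some $y_1+ty$ lies in $u^\perp$, a contradiction. If $y^\top u=0$, the reflections of $u$ in the hyperplanes $(y+\varepsilon y_1)^\perp$ tend to $u$ and have smaller value by (12), again a contradiction. Hence $\mu=\lambda_{\min}(H)$.

Let $E=\ker K$, and denote projections onto $E$ by a subscript. Then

$$
c_E=g_E/r,\qquad u=u_0(r)+w,\qquad u_0(r)=K^\dagger(c-g/r),\qquad w\in E,
$$

with $\|w\|^2=r^2-\|u_0(r)\|^2$. By (12) and strictness, $w=0$ or $\dim E=1$. Each radius thus yields at most two candidates.

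If $g_E\ne0$, then $c_E=g_E/r$ determines $r$, and $\mu r^3=g^\top u$ determines $g_E^\top w$. There is at most one such minimizer, and the total on the level is at most $2s$.

If $g_E=0$, then $c_E=0$. The functions $p_i$ then involve only $H|_{E^\perp}$, so the bound in Step 2 improves to $2s-3$. The radius solves
$$\mu r^4-p_1(\mu)r+p_2(\mu)=0.$$
The left side is strictly convex in $r$, so there are at most two radii. If $w\ne0$, then varying $r$ and adjusting $\|w\|$ shows that $r$ locally minimizes $\Theta(\mu,\cdot)$. The left side equals $r^3\partial_r\Theta/2$, so at most one radius has this property. There are at most three such minimizers, and the total is again at most $2s$. ∎

## Appendix D. Proof of Theorem 5

The lower bound is Theorem 2(ii) with $s=m$ and $J=1$.

For the upper bound, let $x\in\mathcal X$ be near $\bar x\neq0$ and have sign pattern $\sigma$. Then $\bar x$ lies in the closure of $\mathcal M_\sigma$, and $\operatorname{dist}(0,\partial F(x))\ge\|\nabla\varphi(u)\|$. There are finitely many patterns, so it suffices to treat each $\varphi$ at a critical point $\bar u\ne0$, with multiplier $\bar\mu$ and norm $\bar r$. Note that $H$ has at most $m+1$ distinct eigenvalues.

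**Step 1: reduction to five variables.** Define

$$
\mathcal L(u,\mu,r)=\tfrac12u^\top(H-\mu I)u-(c-g/r)^\top u+\tfrac12\mu r^2.
$$

When $\mu,r$ are given by (3), we have $\mathcal L=\varphi(u)$ and $\nabla\mathcal L=(\nabla\varphi(u),0,0)$.

Let $E=\ker(H-\bar\mu I)$, possibly trivial, and let $w=u_E$. Then $c_E=g_E/\bar r$. For $\mu$ near $\bar\mu$, the function $\mathcal L$ is a nondegenerate quadratic in $u_{E^\perp}$. Its critical value in that variable is

$$
f(\mu,r,w)=\tfrac12\Theta_0(\mu,r)+\tfrac12(\bar\mu-\mu)\|w\|^2+(1/r-1/\bar r)\,g_E^\top w,
$$

where $\Theta_0$ is (4) formed on $E^\perp$. The component $u_{E^\perp}$ is within $O(\|\nabla\varphi(u)\|)$ of this partial critical point. Hence

$$
\varphi(u)=f+O(\|\nabla\varphi(u)\|^2),\qquad\|\nabla f\|=O(\|\nabla\varphi(u)\|).
$$

Any exponent $\theta\ge1/2$ for $f$ at $(\bar\mu,\bar r,\bar w)$ is therefore an exponent for $\varphi$ at $\bar u$. Orthogonal maps of $E$ that fix $g_E$ and $\bar w$ preserve $f$ and $\|\nabla f\|$, and $\nabla_wf\in\operatorname{span}(w,g_E)$. So we may assume $\dim E\le3$.

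**Step 2: a curve of degree $O(m)$.** Let $\bar f$ be the value at the base point. Choose a compact box about that point on which Łojasiewicz's inequality $\|\nabla f\|\ge c_0|f-\bar f|^{\theta_0}$ holds for some $\theta_0<1$. Let

$$
\mathcal S=\{(\mu,\ f-\bar f,\ \|\nabla f\|^2):(\mu,r,w)\text{ in the box}\},
$$

with coordinates $(\mu,v,\varrho)$.

Treat the six values $p_i(\mu),p_i'(\mu)$ and the constants defining $f$ and the box as free variables. The formula defining $\mathcal S$ then depends only on $\dim E\le3$. By the Tarski–Seidenberg theorem, eliminating $(r,w)$ gives a description by a bounded number of polynomials of bounded degree, with absolute bounds.

Substitute the rational functions $p_i,p_i'$, which have degree $O(m)$, and clear denominators. Then $\mathcal S$ is described by the signs of $O(1)$ polynomials of degree $O(m)$ in $\mu$ and $O(1)$ in $(v,\varrho)$. We include the two polynomials that define the $\mu$-interval.

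Let $P$ be the square-free part of the product of the nonzero ones, and put
$$Q(v,\varrho)=\operatorname{Res}_\mu(P,\partial_\mu P).$$
This is a nonzero polynomial. It is a determinant of size $O(m)$ with entries of degree $O(1)$, so $\deg Q\le C_1m$ for an absolute constant $C_1$.

Near a point where $Q\ne0$, the polynomial $P(\cdot,v,\varrho)$ has constant degree and simple roots. The sign patterns along the $\mu$-axis are then locally constant. So the boundary of the projection of $\mathcal S$ to the $(v,\varrho)$-plane lies in $\{Q=0\}$.

**Step 3: the exponent.** If $f\le\bar f$ near the base point, there is nothing to prove. Otherwise, for small $v>0$, let $\varrho(v)$ be the minimum of $\|\nabla f\|^2$ on the level $f-\bar f=v$ in the box. This function is semialgebraic and positive, and $Q(v,\varrho(v))=0$.

By the Newton–Puiseux theorem, $\varrho(v)\sim c_1v^{i/j}$ with $c_1>0$ and integers $i$ and $1\le j\le\deg Q$. Łojasiewicz's inequality gives $i/j<2$, and hence $i/j\le2-1/(C_1m)$. So $f$ has exponent $1-1/(2C_1m)$. ∎

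## Appendix E. Proof of Theorem 6

We use the envelope interpretation of ADMM [16]. Put $M=\beta I-A^\top A\succ0$ and $S=\beta(\beta I+A^\top A)^{-1}$. These matrices commute, and $\frac23I\preceq S\preceq I$. Define

$$
\mathcal E(y)=\min_x\Big\{F(x)+\tfrac12\|x-y\|_M^2\Big\}.\tag{13}
$$

In (5) we have $z^k=\nabla\Phi(y^k)$ for $k\ge1$, and also for $k=0$ in part (ii). Consequently $x^{k+1}$ attains the minimum in (13) at $y^k$, and $y^{k+1}=y^k+S(x^{k+1}-y^k)$. Let $d_k=\|x^{k+1}-y^k\|_M$. Testing (13) at $y^{k+1}$ with $x^{k+1}$, and using optimality at $y^k$, gives

$$
\mathcal E(y^{k+1})\le\mathcal E(y^k)-\tfrac49d_k^2,\qquad M(y^k-x^{k+1})\in\partial F(x^{k+1}).\tag{14}
$$

**(i)** We argue as in [17]. Let $N=Cm$, $\theta=1-1/N$ and $e_k=\mathcal E(y^k)-F(x^\infty)$. By (14), $d_k\to0$ and $e_k\downarrow0$. Theorem 5 gives $e_k=O(d_k^{1/\theta})$. Thus $e_k-e_{k+1}\ge c_0e_k^{2\theta}$ for large $k$, and $e_k=O(k^{-N/(N-2)})$. By Cauchy–Schwarz,

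$$
\sum_{j=k}^{2k-1}d_j=O\big(\sqrt{ke_k}\big)=O\big(k^{-1/(N-2)}\big).
$$

Summing over dyadic blocks proves (i).

**(ii)** Now let $N=2m-2\ge4$ be the order of $\bar x$. Every minimizer $x$ in (13) satisfies $\|x-y\|_M\le\|\bar x-y\|_M$. For $y$ near $\bar x$, it therefore lies in a ball on which the objective of (13) is analytic and strongly convex. So it is unique, analytic in $y$, and within $O(\|\nabla F(y)\|)$ of $y$. The iteration becomes

$$
y^{k+1}=T(y^k),\qquad T(y)=y-SM^{-1}\nabla\mathcal E(y).
$$

With $W=\nabla^2F(\bar x)$, the matrix $\nabla^2\mathcal E(\bar x)=M-M(W+M)^{-1}M$ is positive semidefinite, is smaller than $M$, and has the one-dimensional kernel $\ker W$. Since $0\prec SM^{-1}\preceq M^{-1}$, the Jacobian $T'(\bar x)$ is diagonalizable with eigenvalues in $(0,1]$. The eigenvalue $1$ is simple, with eigenspace $\ker W$.

The curve $\Gamma$ of Definition 2 is tangent to $\ker W$, and $T(\Gamma(t))=\Gamma(t)+O(|t|^{N-1})$. Write $y=\Gamma(t)+\eta$, with $\eta$ in the span of the other eigenvectors. In a suitable norm, the mean value theorem gives $\lambda<1$ and $C_0$ such that, near $\bar x$, one step satisfies

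$$
|t^+-t|\le C_0\big(|t|^{N-1}+\|\eta\|\big),\qquad\|\eta^+\|\le\lambda\|\eta\|+C_0|t|^{N-1}.
$$

With $K=2C_0/(1-\lambda)$, the open conditions $t>0$ and $\|\eta\|<Kt^{N-1}$ are therefore preserved while $t$ is small.

Start in this region, sufficiently close to $\bar x$. The function $\mathcal E$ is continuous and coercive with unique minimizer $\bar x$, so (14) keeps all iterates close to $\bar x$. In particular, all $x^k$ are positive. By (14), their accumulation points are critical. Łojasiewicz's inequality shows that $\bar x$ is an isolated critical point, so $x^k\to\bar x$.

Finally, $t_{k+1}\ge t_k-O(t_k^{N-1})$ implies that $t_k^{-(N-2)}$ grows at most linearly in $k$. Since $x^{k+1}=\Gamma(t_k)+O(t_k^{N-1})$, we obtain $\|x^k-\bar x\|\ge c_0k^{-1/(N-2)}$, and $N-2=2m-4$. ∎
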